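\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Pol}{\mathcal P}
\newcommand{\eps}{\epsilon}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\title[Polynomial-Time Training of PINNs in High Dimension]{Polynomial-Time Training of Physics-Informed Neural Networks in High Dimension: Low-Degree Data on Nearly Isotropic Convex Polynomial Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

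\begin{document}

\begin{abstract}
We prove that shallow physics-informed neural networks avoid the curse of dimensionality, training included, for a class of Poisson problems with Dirichlet conditions on curved domains. Nothing is assumed about the solution. The domain is any bounded sublevel set in $\R^d$ of a convex polynomial of fixed degree $q$ whose covariance matrix has bounded condition number. For normalized polynomial data of fixed degree, sufficiently large $d$ and $\eps\ge\exp(-d^{1/(32q)})$, stochastic gradient descent with fresh uniform samples reaches a volume-normalized $H^2$ error of $\eps$ with $(d/\eps)^{\mathcal O(1)}$ neurons and steps. With samples drawn along Brownian paths, the same cost gives the value at a prescribed point deep inside the domain. The main step is a regularity theorem. On these domains, data of degree $n\le c\,d^{1/(32q)}$ admit a polynomial solution of degree $\mathcal O(n)$ up to a mean-square residual $d^{-n}$, although exact polynomial solvability is conjectured to characterize ellipsoids. The proof combines concentration of measure with an expansion around the L\'evy Laplacian.
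\end{abstract}
\maketitle

\section{Introduction}

The main argument for solving partial differential equations with neural networks is the hope that the cost grows only polynomially with the dimension $d$. For physics-informed neural networks (PINNs) \cite{RPK,SS}, a proof has three parts. The solution must be close to a small network, the optimizer must find such a network quickly, and a small loss must imply a small error. All three should follow from properties of the domain and the data, since these are all that a user knows.

Nie{\ss}en and M\"uller \cite{NM} treated the second part for the Poisson equation. They bound the average training loss of a shallow network of width $m$, over $T$ steps of gradient descent with projection radius $p$, by $\mathcal O(T^{-1/2}+m^{-1/2}+\eps_p)$. The constants are polynomial in $d$ and $p$. The remainder $\eps_p$ is the distance from the unknown solution to a ball of radius $p$ in a function class attached to the neural tangent kernel (NTK). Whether the guarantee is polynomial therefore depends on how large $p$ must be to make $\eps_p$ small.

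There is a reason for pessimism. Kernel models of polynomial size essentially fit polynomials of bounded degree \cite{GMMM}, and the Dirichlet problem is believed to preserve polynomials only on ellipsoids \cite{KS}. We show that on a large class of convex domains this obstruction vanishes to all orders in $1/d$.

\subsubsection*{Contributions}
We consider sublevel sets of convex polynomials of fixed degree $q$ whose covariance has bounded condition number. The dimension is sufficiently large and $1\le n\le c\,d^{1/(32q)}$.
\begin{itemize}
\item For data of degree $n$, the Dirichlet problem is solved by a polynomial of degree $\mathcal O(n)$ up to a residual of $L^2$ norm $d^{-n}$, see Theorem~\ref{thm:reg}. No lower bound on the curvature is needed.
\item Stochastic gradient descent (SGD) with $d^{\mathcal O(n)}$ neurons and steps reduces the square root of the loss to a constant times the error of approximating the right-hand side in degree $n$, plus $d^{-n}$, see Theorem~\ref{thm:sgd}. Here the boundary values are polynomial. With high probability the projection never acts. For uniform samples, $d^{\Omega(n)}$ steps are necessary.
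\item We convert this into an $H^2$ bound for uniform samples and a pointwise bound for Brownian samples, see Theorem~\ref{thm:error}. For data of fixed degree, accuracy $\eps\ge\exp(-d^{1/(32q)})$ then costs $(d/\eps)^{\mathcal O(1)}$, see Corollary~\ref{cor:poly}.
\end{itemize}
These are complexity results: the exponents and the threshold for $d$ are far too large to be of practical use. We count samples and arithmetic operations, and treat the generation of a sample as one operation. We do not claim accuracy in the supremum norm.

\subsubsection*{Related works}
Convergence of the training loss on a fixed set of collocation points is known for over-parameterized PINNs \cite{GGN,JW,Gao}. The rates involve the smallest eigenvalue of a Gram matrix. The drift analysis of \cite{JT}, which \cite{NM} adapted to PINNs, replaces this eigenvalue by an approximation quantity of the solution. Our Proposition~\ref{prop:drift} is a mean-square version of that argument. That wide networks learn polynomials of degree $n$ at cost $d^{\mathcal O(n)}$ is also known, see \cite{APVZ,YS}, and Lemma~\ref{lem:ntk} is a variant suited to our loss. For the $H^{1/2}$ estimate that a small loss gives in general, see \cite{MZ}.

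Approximation results with explicit dependence on $d$ are available for shallow networks on the whole space \cite{CLL,CHYZ} and on the cube \cite{LLW,CH}. They rely on Fourier expansions, and the width in \cite{CH}, which covers Dirichlet conditions, is $d^{\mathcal O(|\log\eps|)}$. E and Wojtowytsch \cite{EW} showed that Barron regularity can fail already on the ball, and explained why flattening a curved boundary is incompatible with shallow networks. On convex domains, Grohs and Herrmann \cite{GH} obtain deep networks of polynomial size by emulating the walk-on-spheres method, which itself computes point values at polynomial cost. None of these results shows that gradient training finds the network. To our knowledge, no polynomial bound including training was known for a class of curved domains beyond quadrics under assumptions on the data alone.

On ellipsoids, polynomial data have polynomial solutions by an argument going back to Fischer, see \cite{AGV}. The converse is the Khavinson--Shapiro conjecture \cite{KS}, proved by Render for a large class of algebraic boundaries \cite{Ren}. The idea that $\Delta/d$ acts as a first-order operator when $d\to\infty$ is due to L\'evy, who used it for Dirichlet problems in Hilbert space \cite{Levy}. Formal boundary layer expansions in $1/d$ are used in physics \cite{EH}. Our concentration estimate follows the proof in \cite{ABV} of a theorem of Gromov and Milman \cite{GM}.

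\subsubsection*{Notation}
We write $\Pol_N$ for the real polynomials on $\R^d$ of degree at most $N$, with $\Pol_N=\{0\}$ for $N<0$. The Euclidean norm is $|\cdot|$, the supremum norm on $\Omega$ is $\norm\cdot_\infty$, and $\partial_y=y\cdot\nabla$. The uniform probability measure on $\Omega$ is $\mu_0$, and
\[
\norm u_{H^2}^2\coloneqq\int\bigl(u^2+|\nabla u|^2+\norm{\nabla^2u}_F^2\bigr)\dd\mu_0 .
\]
Positive constants $c,C,d_0$ depend only on the parameters $q,K,a$ introduced below and may change from line to line. \emph{Throughout, $d\ge d_0$ and $\gamma\coloneqq1/(32q)$.}

\section{Preliminaries on the Domains and the Networks}

We study the problem
\begin{equation}\label{eq:pde}
-\Delta u=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega .
\end{equation}
Fix an integer $q\ge2$ and a number $K\ge2$.

\begin{defi}[Admissible domains]\label{def:dom}
A set $\Omega=\{\rho<0\}\subset\R^d$ is admissible if $\rho\in\Pol_q$ is convex on $\R^d$ and
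\begin{enumerate}
\item $\min\rho=\rho(0)=-1$ and $\sup_{x\in\Omega}|x|=1$;
\item the covariance matrix $\Sigma$ of $\mu_0$ has condition number at most $K$.
\end{enumerate}
\end{defi}

Condition (1) is a normalization by translation and scaling. Every nonempty bounded set $\{\rho<0\}$ with $\rho\in\Pol_q$ convex has an admissible affine image. For even $q$, the rescaled unit balls of the $\ell_q$ norm and of the Schatten $q$-norm are admissible by symmetry.

From now on $\Omega$ is admissible, $g$ is a polynomial, and $f$ is H\"older continuous on $\Ob$. Convexity gives $\nabla\rho\ne0$ on $\partial\Omega$, so the boundary is smooth and \eqref{eq:pde} has a unique solution $u^*\in C^2(\Ob)$.

\subsubsection*{Sampling and loss}
We consider two choices of probability measures $\mu$ on $\Omega$ and $\nu$ on $\partial\Omega$.
\begin{itemize}
\item[(U)] \emph{Uniform sampling.} Here $\mu=\mu_0$, and $\nu$ is the normalized surface measure.
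\item[(B)] \emph{Brownian sampling.} Fix $x_0\in(1-1/K)\Omega$. Let $X_t=x_0+B_t/\sqrt d$ for a standard Brownian motion $B_t$, and let $\tau$ be its exit time from $\Omega$. Then $\nu$ is the law of $X_\tau$, and $\mu(A)=\E\int_0^\tau\mathbf 1_A(X_t)\dd t\,/\,\E\tau$.
\end{itemize}
Choice (U) is the usual one. In high dimension it puts almost all of its mass near the boundary, and we include (B) to reach points in the core of the domain. With $\lambda\coloneqq d^6$, the loss is
\[
\mathcal E(u)\coloneqq\norm{\Delta u+f}_{L^2(\mu)}^2+\lambda\norm{u-g}_{L^2(\nu)}^2 .
\]

\subsubsection*{Network and algorithm}
Let $\sigma=\tanh$, let $m$ be even, and set
\[
F(x;\theta)\coloneqq\frac1{\sqrt m}\sum_{i=1}^mc_i\,\sigma\Bigl(\frac{w_i\cdot x}{\sqrt d}+b_i\Bigr),\qquad\theta_i=(w_i,b_i)\in\R^{d+1},\qquad E(\theta)\coloneqq\mathcal E(F(\cdot;\theta)).
\]
For $i\le m/2$, the signs $c_i\in\{\pm1\}$ are uniform and the coordinates of $\theta_i(0)$ are standard Gaussians conditioned to lie in $[-a,a]$, all independent. We put $\theta_{i+m/2}(0)=\theta_i(0)$ and $c_{i+m/2}=-c_i$, so that $F(\cdot;\theta(0))=0$. The signs are not trained. This is the model of \cite{NM} with two changes: the usual input scaling $1/\sqrt d$, and biases, without which $F$ would be odd.

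For $z=(x,y)\in\Omega\times\partial\Omega$ define the residual
\[
r(z;\theta)\coloneqq\bigl(\Delta F(x;\theta)+f(x),\ \sqrt\lambda\,(F(y;\theta)-g(y))\bigr)\in\R^2 .
\]
At step $t$ we draw a fresh sample $z_t\sim\mu\otimes\nu$ and update
\begin{equation}\label{eq:sgd}
\theta_i(t+1)=\Pi_i\bigl(\theta_i(t)-\eta\nabla_{\theta_i}|r(z_t;\theta(t))|^2\bigr),\qquad i=1,\dots,m,
\end{equation}
where $\Pi_i$ projects onto the closed ball of radius $p/\sqrt m$ around $\theta_i(0)$. The output $\hat\theta$ is chosen uniformly at random among $\theta(0),\dots,\theta(T-1)$. By \emph{plain SGD} we mean the same method without $\Pi_i$. The algorithm sees the domain only through the samples and never uses $\rho$.

\section{Low-Degree Solvability of the Dirichlet Problem}

This section proves the regularity theorem on which everything else rests.

\begin{thm}[Low-degree solvability]\label{thm:reg}
Let $\Omega$ be admissible, let $1\le n\le c\,d^\gamma$, and let $P,g\in\Pol_n$ satisfy $\norm P_\infty,\norm g_\infty\le1$. For each of the two sampling schemes there is a polynomial $U$ with $\deg U\le Cn$ and $\norm U_\infty\le d^{Cn}$ such that
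\begin{align*}
&\text{under (U):}&U&=g\ \text{ on }\partial\Omega,&\norm{\Delta U+P}_{L^2(\mu)}&\le d^{-n};\\
&\text{under (B):}&-\Delta U&=P\ \text{ in }\Omega,&\norm{U-g}_{L^2(\nu)}&\le d^{-n}.
\end{align*}
\end{thm}

We use the notation
\[
L\coloneqq\frac{\Delta}{2d},\qquad\Gamma(u,v)\coloneqq\frac{\nabla u\cdot\nabla v}d,\qquad h\coloneqq d^{-1/(4q)},\qquad\kappa\coloneqq h^8=d^{-2/q}.
\]
The idea is visible in the product rule
\[
L(\rho Q)=(L\rho)\,Q+\Gamma(\rho,Q)+\rho\,LQ .
\]
On polynomials of low degree, $L$ turns out to be bounded and $\Gamma$ small. At typical points, $\rho$ is small and $L\rho$ is close to a positive constant. So $Q\mapsto L(\rho Q)$ is close to a multiple of the identity at such points, and we would like to invert it by a Neumann series. The difficulty is that $L$ does not preserve smallness at typical points, as the example of $\rho$ itself shows. We handle this with a graded norm.

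\subsection{Polynomials on Admissible Domains}
Let $Q\in\Pol_N$ and $x,z\in\Ob$. Markov's inequality on the segment $[x,z]$ gives $|\nabla Q(x)\cdot(z-x)|\le2N^2\norm Q_\infty$. Taking the difference for two points $z$, as in \cite{Wil}, we get
\begin{equation}\label{eq:markov}
\norm{\partial_yQ}_\infty\le4N^2\norm Q_\infty\qquad\text{for all }y\in\Ob-\Ob .
\end{equation}
Chebyshev's growth bound, applied on rays, shows for a convex set $A$, a point $z\in A$ and $t\ge1$ that
\begin{equation}\label{eq:growth}
\sup_{z+t(A-z)}|Q|\le(4t)^N\sup_A|Q| .
\end{equation}
The next two lemmas contain the geometric input. They are proved in the appendix, as are Lemmas~\ref{lem:exit} and~\ref{lem:ntk}.

\begin{lem}[Concentration]\label{lem:conc}
Let $Q\in\Pol_q$ with $\norm Q_\infty\le1$, and put $\bar Q=\int Q\dd\mu_0$. For $t>0$ and $k\ge1$,
\[
\mu_0(\rho\le-t)\le e^{-cdt},\qquad\mu_0(|Q-\bar Q|\ge t)\le Ce^{-cdt^q},\qquad\norm{Q-\bar Q}_{L^k(\mu_0)}\le Ck\,d^{-1/q}.
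\]
\end{lem}

\begin{lem}[Dimension-free calculus]\label{lem:calc}
For $Q\in\Pol_N$ and $Q'\in\Pol_{N'}$,
\[
\norm{LQ}_\infty\le CN^4\norm Q_\infty,\qquad\norm{\Gamma(Q,Q')}_\infty\le C\kappa\,(NN')^2\norm Q_\infty\norm{Q'}_\infty .
\]
Moreover, $\int L\rho\dd\mu_0\ge1/(8K)$, and $\Omega$ contains the ball of radius $d^{-1/2}$ around $0$.
\end{lem}

\subsection{Solving the Equation at Typical Boundary Points}
For $\alpha>0$ let
\[
S_\alpha\coloneqq\{x\in2\Ob:\ |\rho(x)|\le h^2,\ |L\rho(x)-\alpha|\le h\}.
\]

\begin{prop}[Local solvability]\label{prop:local}
Suppose that $\alpha$ lies between two positive constants depending only on $q$ and $K$. Let $1\le k\le c\,d^\gamma$ and $R_0\in\Pol_k$. Then there is $V\in\Pol_{(q+1)k}$, divisible by $\rho$, such that
\[
\norm V_\infty\le d^{Ck}\norm{R_0}_\infty\qquad\text{and}\qquad|R_0-LV|\le h^{k/2}\norm{R_0}_\infty\quad\text{on }S_\alpha .
\]
\end{prop}

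\begin{proof}
Put $\chi=L\rho-\alpha\in\Pol_q$. Then $\norm\rho_\infty=1$ and $\norm\chi_\infty\le C$. For $R\in\Pol_N$ define
\[
[R]_N\coloneqq\min\Bigl\{\sum_{i,j\ge0}h^{2i+j}\norm{Q_{ij}}_\infty\ :\ R=\sum_{i,j\ge0}\rho^i\chi^jQ_{ij},\ \ Q_{ij}\in\Pol_{N-q(i+j)}\Bigr\}.
\]
This quantity is subadditive, does not increase with $N$, and is at most $\norm R_\infty$. Using \eqref{eq:growth} with $t=2$ for the first bound, we have
\begin{equation}\label{eq:eval}
\sup_{S_\alpha}|R|\le8^N[R]_N,\qquad\norm R_\infty\le(Ch^{-2})^N[R]_N .
\end{equation}

\noindent\textbf{One correction step.} We claim that for $N\ge1$ and $R\in\Pol_N$ there is $V\in\rho\Pol_N$ with
\begin{equation}\label{eq:step}
[V]_{N+q}\le C[R]_N,\qquad[R-LV]_{N+q}\le CN^4h\,[R]_N .
\end{equation}
It suffices to treat one term $\rho^i\chi^jQ$ of an optimal representation of $R$ and then sum. Take
\[
V=\frac{\rho^{i+1}\chi^jQ}{(i+1)\alpha}.
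\]
The first bound in \eqref{eq:step} is immediate. The product rule and $L\rho=\alpha+\chi$ give
\begin{align*}
\alpha\,(LV-\rho^i\chi^jQ)
={}&\rho^i\chi^{j+1}Q+\tfrac i2\rho^{i-1}\chi^j\,\Gamma(\rho,\rho)Q+\rho^i\chi^j\,\Gamma(\rho,Q)+j\rho^i\chi^{j-1}\,\Gamma(\rho,\chi)Q\\
&+\frac{\rho^{i+1}}{i+1}\Bigl(\chi^jLQ+j\chi^{j-1}\bigl(QL\chi+\Gamma(\chi,Q)\bigr)+\tfrac{j(j-1)}2\chi^{j-2}\,\Gamma(\chi,\chi)Q\Bigr).
\end{align*}
Terms with a negative exponent have coefficient zero. Each of the seven terms has the form $\rho^{i'}\chi^{j'}Q'$ with $q(i'+j')+\deg Q'\le N+q$. Since $i,j\le N$, Lemma~\ref{lem:calc} bounds their weights $h^{2i'+j'}\norm{Q'}_\infty$ by $Ch^{2i+j}\norm Q_\infty$ times, respectively,
\[
h,\qquad N\kappa h^{-2},\qquad N^2\kappa,\qquad N\kappa h^{-1},\qquad N^4h^2,\qquad N^3h,\qquad N^2\kappa .
\]
As $\kappa=h^8$, each factor is at most $N^4h$. This proves \eqref{eq:step}.

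\noindent\textbf{Iteration.} Normalize $\norm{R_0}_\infty=1$. For $l=0,\dots,k-1$, apply \eqref{eq:step} to $R_l$ with $N=k+lq$, call the correction $V_l$, and put $R_{l+1}=R_l-LV_l$. Then $V=\sum_lV_l$ satisfies $R_0-LV=R_k$, and
\[
[R_l]_{k+lq}\le(Ck^4h)^l .
\]
The restriction on $k$ says that $k^4\le c^4h^{-1/2}$. For small $c$ we therefore have $8^{q+1}Ck^4h\le h^{1/2}$, and also $[V]_{(q+1)k}\le Ck$. Both assertions now follow from \eqref{eq:eval}.
\end{proof}

\subsection{From Typical Points to the Boundary Value Problem}
Under (U), the set $S_\alpha$ carries almost all of the volume. Under (B), the path crosses the whole domain, so we remove the residual exactly by solving an auxiliary problem on a ball. The next lemma provides a ball for which this barely changes the boundary values.

\begin{lem}[Exit of the Brownian path]\label{lem:exit}
Under (B) there are $\alpha\in[c,C]$ and an open ball $D$ centered at $x_0$, with squared radius in $[c,17]$ and exit time $\tau'$, such that the event
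\[
\mathcal G\coloneqq\{\tau\le\tau'\le17\text{ and }X_t\in S_\alpha\text{ for all }t\in[\tau,\tau']\}
\]
has probability at least $1-C\exp(-cd^{1/q})$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Under (U), let $\alpha=\int L\rho\dd\mu_0$, which lies in $[1/(8K),C]$ by Lemma~\ref{lem:calc}. Under (B), take $\alpha$ from Lemma~\ref{lem:exit}. Put $R_0=-P/(2d)-Lg$, so that $\norm{R_0}_\infty\le Cn^4\le d$. Apply Proposition~\ref{prop:local} with $k=32qn$, for which $h^{k/2}=d^{-4n}$. We obtain $V$, vanishing on $\partial\Omega$, and $R=R_0-LV$. Both have degree at most $Cn$, and
\[
\norm V_\infty+\norm R_\infty\le d^{Cn},\qquad|R|\le d^{-3n}\quad\text{on }S_\alpha .
\]
Since $n\log d\le d^\gamma\log d$, every term of the form $d^{Cn}\exp(-cd^{1/q})$ below is at most $d^{-6n}$ once $d_0$ is large.

\noindent\textbf{Uniform sampling.} Let $U=g+V$. Then $U=g$ on $\partial\Omega$ and $\Delta U+P=-2dR$. By Lemma~\ref{lem:conc},
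\[
\mu_0(\Omega\setminus S_\alpha)\le e^{-cdh^2}+Ce^{-cdh^q}\le C\exp(-cd^{3/4}).
\]
Hence $\norm R_{L^2(\mu)}^2\le2d^{-6n}$, which gives the claim.

\noindent\textbf{Brownian sampling.} Let $\varrho$ be the radius of $D$. The linear map $Q\mapsto L((\varrho^2-|x-x_0|^2)Q)$ sends each $\Pol_N$ to itself. It is injective by the maximum principle, and so it is bijective. Hence there is a polynomial $W$ of degree at most $Cn$ with $LW=R$ and $W=0$ on $\partial D$. By Dynkin's formula,
\begin{equation}\label{eq:W}
W(x)=-\E_x\int_0^{\tau'}R(X_t)\dd t\qquad(x\in\overline D),
\end{equation}
where $\E_x$ refers to the process started at $x$. We have $\E_x\tau'\le17$, and therefore $\E_x(\tau')^4\le4!\cdot17^4$ by the Markov property.

Since $D\subset6\sqrt d\,\Omega$, the bound \eqref{eq:growth} gives $\sup_D|R|\le d^{Cn}$, and then $\sup_D|W|\le d^{Cn}$. As $\Omega$ lies in a dilate of $D$ by a constant factor, a second use of \eqref{eq:growth} gives $\norm W_\infty\le d^{Cn}$.

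Let $U=g+V+W$. Then $-\Delta U=P$, and $U-g=W$ on $\partial\Omega$. On $\{\tau\le\tau'\}$ we use \eqref{eq:W}, the strong Markov property at $\tau$ and Jensen's inequality. This yields
\begin{align*}
\E\,W(X_\tau)^2&\le\E\Bigl[\mathbf 1_{\tau\le\tau'}\Bigl(\int_\tau^{\tau'}R(X_t)\dd t\Bigr)^2\Bigr]+\norm W_\infty^2\,\Prob(\mathcal G^c)\\
&\le17^2d^{-6n}+d^{Cn}\bigl(1+(\E(\tau')^4)^{1/2}\bigr)\Prob(\mathcal G^c)^{1/2}\le d^{-2n}.\qedhere
\end{align*}
\end{proof}

\section{Optimization Guarantee for SGD}

We now show that training finds a network about as good as the polynomial of Theorem~\ref{thm:reg}. The right-hand side enters only through
\[
\eps_n(f)\coloneqq\min\bigl\{\norm{f-P}_{L^2(\mu)}:\ P\in\Pol_n,\ \norm P_\infty\le d^{2n}\bigr\}.
\]
Under (U), the constraint on $\norm P_\infty$ is inactive when $\norm f_{L^2(\mu)}\le1$. Indeed, the Remez inequality $\norm P_\infty\le(4d/\mu_0(A))^n\sup_A|P|$ of \cite{BG} gives $\norm P_\infty\le\sqrt2\,(8d)^n\norm P_{L^2(\mu_0)}$.

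\subsection{Tangent Kernel Representation and Drift}
For a bounded measurable function $v$ on $[-a,a]^{d+1}$ put
\[
u_v(x)\coloneqq\E_{(w,b)}\bigl[v(w,b)\,\sigma'(w\cdot x/\sqrt d+b)\bigr],
\]
where $(w,b)$ has the law of $\theta_1(0)$. In the language of \cite{NM}, $v$ is a transport mapping that moves only the bias.

\begin{lem}[Representation of polynomials]\label{lem:ntk}
Let $1\le N\le d$ and $U\in\Pol_N$ with $\norm U_\infty\le d^N$. There is $v$ with $\sup|v|\le d^{CN}$ and
\[
\norm{u_v-U}_\infty+\norm{\Delta u_v-\Delta U}_\infty\le d^{-N}.
\]
\end{lem}

The remainder in \cite{NM} is measured in supremum norms, which Theorem~\ref{thm:reg} does not control. We therefore need the following mean-square form of their estimate.

\begin{prop}[Drift estimate]\label{prop:drift}
Let $\sup|v|\le p_0$, where $1\le p_0\le p\le\sqrt m$, and let $\eta\lambda\le c$. Then the output of \eqref{eq:sgd} satisfies
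\[
\E\,E(\hat\theta)\le C\mathcal E(u_v)+\frac{p_0^2}{\eta T}+\frac{C\lambda p^4}m .
\]
\end{prop}

\begin{proof}
On the constraint set, $|w_i|/\sqrt d\le a+1$. A single neuron and its Laplacian $d^{-1}|w_i|^2\sigma''(w_i\cdot x/\sqrt d+b_i)$ therefore have gradients and Hessians in $\theta_i$ of norm at most $C$. So the Jacobian $J=D_\theta r$ has norm at most $C\sqrt\lambda$. For $\theta,\bar\theta$ in the constraint set, Taylor's formula gives
\begin{equation}\label{eq:taylor}
r(z;\bar\theta)=r(z;\theta)+J(z;\theta)(\bar\theta-\theta)+e,\qquad|e|\le C\sqrt{\lambda/m}\,|\bar\theta-\theta|^2\le C\sqrt{\lambda/m}\,p^2 .
\end{equation}

Choose $\bar w_i=w_i(0)$ and $\bar b_i=b_i(0)+c_iv(\theta_i(0))/\sqrt m$. Then $\bar\theta$ lies in the constraint set and $|\bar\theta-\theta(0)|\le p_0$. The linearization of $F(x;\bar\theta)$ at $\theta(0)$ is an average of $m/2$ independent terms with mean $u_v(x)$. These terms and their Laplacians are bounded by $Cp_0$. Together with \eqref{eq:taylor}, this gives
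\begin{equation}\label{eq:comp}
\E\,E(\bar\theta)\le2\mathcal E(u_v)+C\lambda p^4/m .
\end{equation}

Write $r_t=r(z_t;\theta(t))$ and $\bar r_t=r(z_t;\bar\theta)$, and let $e_t$ be the corresponding remainder in \eqref{eq:taylor}. The stochastic gradient $G_t=2J^{\mathsf T}r_t$ satisfies $|G_t|^2\le C\lambda|r_t|^2$ and
\[
G_t\cdot(\theta(t)-\bar\theta)=2r_t\cdot(r_t-\bar r_t+e_t)\ge|r_t|^2-|\bar r_t-e_t|^2 .
\]
The projection does not increase the distance to $\bar\theta$. For $\eta\lambda\le c$ we get
\[
|\theta(t+1)-\bar\theta|^2\le|\theta(t)-\bar\theta|^2-\eta|r_t|^2+4\eta|\bar r_t|^2+4\eta|e_t|^2 .
\]
Because $z_t$ is fresh, $\E|r_t|^2=\E\,E(\theta(t))$ and $\E|\bar r_t|^2=\E\,E(\bar\theta)$. Take expectations, sum over $t$, divide by $\eta T$, and use \eqref{eq:taylor} and \eqref{eq:comp}.
\end{proof}

\subsection{Finite-Time Bound in Terms of the Data}

\begin{thm}[Performance of SGD]\label{thm:sgd}
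Let $\Omega$ be admissible, with sampling (U) or (B). Let $1\le n\le c\,d^\gamma$, let $\norm f_{L^2(\mu)}\le1$, and let $g\in\Pol_n$ with $\norm g_\infty\le1$. Run \eqref{eq:sgd} with
\[
T\ge d^{Cn},\qquad m\ge T^5,\qquad\eta=T^{-1/2},\qquad p=T .
\]
Then
\[
\E\,E(\hat\theta)\le C\eps_n(f)^2+d^{-2n}.
\]
With probability at least $1-d^{-n}$, all iterates coincide with those of plain SGD.
\end{thm}

\begin{proof}
Let $P$ attain $\eps_n(f)$. Apply Theorem~\ref{thm:reg} to $d^{-2n}P$ and $d^{-2n}g$, with $7n$ in place of $n$, and multiply the result by $d^{2n}$. This gives a polynomial $U$ whose residual for the data $(P,g)$ is at most $d^{-5n}$. It satisfies $\deg U\le N$ and $\norm U_\infty\le d^N$ for an integer $N$ with $5n\le N\le Cn\le d$. Lemma~\ref{lem:ntk} provides $v$ with $\sup|v|\le p_0\coloneqq d^{CN}$ and
\[
\mathcal E(u_v)^{1/2}\le\eps_n(f)+2\sqrt\lambda\,d^{-5n}\le\eps_n(f)+2d^{-2n}.
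\]
By Proposition~\ref{prop:drift},
\[
\E\,E(\hat\theta)\le C\eps_n(f)^2+Cd^{-4n}+p_0^2T^{-1/2}+Cd^6T^{-1}.
\]
This is the first claim, provided the constant in the lower bound on $T$ is large.

For every $i$, the gradient steps of $\theta_i$ have total length at most $C\eta\sqrt{\lambda/m}\sum_t|r_t|$. If this is at most $p/\sqrt m$, no projection acts. Since $\eps_n(f)\le1$, the first claim gives $\E\sum_t|r_t|\le CT$. By Markov's inequality, a projection acts with probability at most $C\eta\sqrt\lambda\,T/p=Cd^3T^{-1/2}\le d^{-n}$.
\end{proof}

\begin{rem}[The exponent must be linear in $n$]
Under (U), let $g=0$ and draw $f$ uniformly from the unit sphere of $\Pol_n\subset L^2(\mu)$, so that $\eps_n(f)=0$. The polynomials vanishing at the $T$ interior sample points form a subspace of codimension at most $T$. Given everything the algorithm observes, the component of $f$ in this subspace is symmetrically distributed. Hence any method based on these samples has expected loss at least $1-T/\binom{d+n}n$. In our range of $n$ we have $\binom{d+n}n\ge d^{n/2}$.
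\end{rem}

\section{Overall Error Analysis}

It remains to pass from the loss to the error without losing more than a power of $d$.

\begin{thm}[Error of the trained network]\label{thm:error}
In the setting of Theorem~\ref{thm:sgd}, put $\hat F=F(\cdot;\hat\theta)$ and $\delta_n=\eps_n(f)+d^{-n}$. Under (U),
\[
\E\norm{\hat F-u^*}_{L^2(\mu_0)}\le Cd^{-2}\delta_n,\qquad\E\norm{\hat F-u^*}_{H^2}\le(d\log m)^C\,\delta_n .
\]
Under (B), we have $\E|\hat F(x_0)-u^*(x_0)|\le Cd^{-1}\delta_n$.
\end{thm}

The factors $d^{-2}$ and $d^{-1}$ match the size of the solution. For $f=1$ and $g=0$, the maximum principle gives $u^*\ge|\rho|/\norm{\Delta\rho}_\infty\ge c|\rho|/d$. By \eqref{eq:gauge} below, $\norm{u^*}_{L^2(\mu_0)}\ge cd^{-2}$ and $u^*(x_0)\ge cd^{-1}$. In this case the first and last bounds of the theorem are bounds on the relative error.

\begin{proof}
Let $e=\hat F-u^*$ and $\hat E=E(\hat\theta)=\norm{\Delta e}_{L^2(\mu)}^2+d^6\norm e_{L^2(\nu)}^2$. By Theorem~\ref{thm:sgd}, $\E\hat E^{1/2}\le C\delta_n$.

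\noindent\textbf{The point value.} We have $\E\tau=\E|X_\tau|^2-|x_0|^2\le1$. Dynkin's formula gives
\[
|e(x_0)|\le\norm e_{L^1(\nu)}+\norm{Le}_{L^1(\mu)}\le d^{-1}\hat E^{1/2}.
\]

\noindent\textbf{The $L^2$ error.} In the rest of the proof, $\norm\cdot$ is the norm of $L^2(\mu_0)$. Write $e=e_0+e_1$, where $e_0$ vanishes on $\partial\Omega$ and $e_1$ is harmonic. Integration by parts gives
\[
d\norm{e_0}^2=-2\int e_0\,x\cdot\nabla e_0\dd\mu_0\le2\norm{e_0}\norm{\nabla e_0},\qquad\norm{\nabla e_0}^2\le\norm{e_0}\norm{\Delta e_0}.
\]
Consequently,
\begin{equation}\label{eq:poincare}
\norm{e_0}\le4d^{-2}\norm{\Delta e_0},\qquad\norm{\nabla e_0}\le2d^{-1}\norm{\Delta e_0}.
\end{equation}
Let $u_1$ solve \eqref{eq:pde} with $f=1$ and $g=0$. Comparison with a tangent slab of width $2$ gives $|\nabla u_1|\le1$ on $\partial\Omega$. Since $u_1\ge0$ and $e_1^2$ is subharmonic, Green's identity yields
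\[
\int_\Omega e_1^2=\int_{\partial\Omega}e^2|\nabla u_1|-\int_\Omega u_1\Delta(e_1^2)\le\int_{\partial\Omega}e^2 .
\]
The divergence theorem for the field $x$, with the inner ball from Lemma~\ref{lem:calc}, gives $|\partial\Omega|\le d^{3/2}|\Omega|$. Hence $\norm{e_1}\le d^{3/4}\norm e_{L^2(\nu)}$, and altogether $\norm e\le5d^{-2}\hat E^{1/2}$.

\noindent\textbf{The $H^2$ error.} We first prove the inverse inequality
\begin{equation}\label{eq:inverse}
\norm Q_{H^2}\le(M+d)^C\norm Q\qquad(Q\in\Pol_M).
\end{equation}
For the weights $1$ and $t$ on $[0,1]$, the $L^2$ Markov inequality states that $\norm{\pi'}\le C(\deg\pi)^2\norm\pi$ for univariate polynomials $\pi$, see \cite{MT}. Apply it to $t^j\pi(t)$ with $j=\lfloor(d-1)/2\rfloor$ and $\deg\pi\le M$, and use $t^{j+1}\pi'=t(t^j\pi)'-jt^j\pi$. This shows that $\norm{t\pi'}\le C(M+d)^2\norm\pi$ for the weight $t^{d-1}$. In polar coordinates around any $z\in\Omega$, it follows that
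\[
\norm{(x-z)\cdot\nabla Q}\le C(M+d)^2\norm Q .
\]
Subtract the expressions for $z=0$ and $z=\xi/(2\sqrt d)$, where $|\xi|=1$. We get $\norm{\partial_\xi Q}\le C\sqrt d\,(M+d)^2\norm Q$, and \eqref{eq:inverse} follows.

Let $U$ be the polynomial from the proof of Theorem~\ref{thm:sgd}. Then $U-u^*$ vanishes on $\partial\Omega$ and $\norm{\Delta(U-u^*)}\le\delta_n$. On a convex domain, functions $u\in H^2\cap H_0^1$ satisfy $\int\norm{\nabla^2u}_F^2\le\int(\Delta u)^2$, see \cite[Chapter~3]{Gri}. Together with \eqref{eq:poincare}, this gives $\norm{U-u^*}_{H^2}\le C\delta_n$.

The function $\tanh$ is bounded and holomorphic on the strip $|\operatorname{Im}t|\le1$. Replace each function $t\mapsto\tanh(t+b_i)$ by its Chebyshev expansion of degree $M$ on $[-a-1,a+1]$. This produces $\tilde F\in\Pol_M$ with $\norm{\hat F-\tilde F}_{H^2}\le C\sqrt m\,e^{-cM}$. Choose $M=\lceil C\log m\rceil$ so that this error is at most $d^{-n}$ and $M\ge\deg U$. Then $\norm{\tilde F-U}\le\norm e+C\delta_n$. The triangle inequality and \eqref{eq:inverse}, applied to $\tilde F-U$, finish the proof.
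\end{proof}

\begin{cor}[Polynomial cost]\label{cor:poly}
Let $\Omega$ be admissible, let $d\ge d_0$, and let $\exp(-d^\gamma)\le\eps\le1/2$. Let $f,g\in\Pol_q$ with $\norm f_\infty,\norm g_\infty\le1$. There are $m,T\le(d/\eps)^C$, depending only on $d,\eps,q,K,a$, such that plain SGD with step size $T^{-1/2}$ returns, with probability at least $1-\eps$, a network $\hat F$ with
\[
\norm{\hat F-u^*}_{H^2}\le\eps\quad\text{under (U)},\qquad|\hat F(x_0)-u^*(x_0)|\le\eps\quad\text{under (B)}.
\]
Under (U), the same holds for every right-hand side $f(x)=\int\cos(Q(x))\dd\pi(Q)$, where $\pi$ is a signed measure of total variation at most $1$ on $\{Q\in\Pol_q:\norm Q_\infty\le d^{1/(2q)}\}$.
\end{cor}

Taking $Q$ affine shows that the last class contains the normalized spectral Barron functions with frequencies up to $d^{1/(2q)}/2$.

\begin{proof}
In both cases, $\eps_n(f)\le d^{-cn}$ for $n\ge q$. For polynomial $f$ this is trivial. Otherwise, replace $\cos Q$ by the Taylor polynomial of order $j=\lfloor n/q\rfloor$ of the cosine at $\bar Q$, evaluated at $Q$. The result lies in $\Pol_n$ and is bounded by $d^{2n}$ on $\Omega$. By Lemma~\ref{lem:conc}, its $L^2(\mu_0)$ error is at most
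\[
\frac{\norm{Q-\bar Q}_{L^{2j+2}(\mu_0)}^{j+1}}{(j+1)!}\le\bigl(Cd^{-1/(2q)}\bigr)^{j+1}\le d^{-cn}.
\]
Integrating with respect to $\pi$ proves the bound on $\eps_n(f)$.

Now let $n=A\lceil\log(d/\eps)/\log d\rceil$ for a large integer constant $A$. Then $n\le A(2+d^\gamma/\log d)\le c\,d^\gamma$ for $d\ge d_0$. Take the smallest $T$ and $m$ allowed by Theorem~\ref{thm:sgd}. They are at most $(d/\eps)^C$, and $\log m\le d$. By Theorem~\ref{thm:error}, the expected error of the projected method is at most $d^{C-cn}$, with constants independent of $A$. For large $A$ this is at most $\eps^2/2$. The claim follows from Markov's inequality and the last statement of Theorem~\ref{thm:sgd}.
\end{proof}

\appendix
\section*{Appendix}

Let $\norm x_\Omega=\inf\{t>0:x\in t\Omega\}$. Convexity of $\rho$ and Markov's inequality along rays from $0$ give
\begin{equation}\label{eq:gauge}
1-\norm x_\Omega\le|\rho(x)|\le2q^2(1-\norm x_\Omega)\quad(x\in\Ob),\qquad\rho(x)\ge\norm x_\Omega-1\quad(x\notin\Omega).
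\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
By \eqref{eq:gauge}, $\{\rho\le-t\}\subset(1-t/(2q^2))\Ob$ for $t\le1$. This proves the first bound.

Let $\norm\cdot_*$ be the norm with unit ball $\Ob-\Ob$. We claim that
\begin{equation}\label{eq:uc}
\norm{(x+y)/2}_\Omega\le1-c\norm{x-y}_*^q\qquad(x,y\in\Ob).
\end{equation}
Put $z=(x+y)/2$ and $\delta=-\rho(z)\in[0,1]$. Choose the sign in $\xi=\pm(x-y)/2$ so that $\partial_\xi\rho(z)\le0$. The polynomial
\[
\varphi(t)=\rho(z+t\xi)-\rho(z)-t\,\partial_\xi\rho(z)
\]
is convex and nonnegative, and $\varphi(1)+\varphi(-1)\le2\delta$. So $0\le\varphi\le2\delta$ on $[-1,1]$. By Chebyshev's bound, $\rho(z+t\xi)\le\varphi(t)\le2\delta(2t)^q$ for $t\ge1$. For $1\le t\le\delta^{-1/q}$, \eqref{eq:gauge} then gives $z+t\xi\in C\Ob$, and hence $t\norm\xi_*\le C$. Thus $\delta\ge c\norm{x-y}_*^q$, and \eqref{eq:uc} follows from \eqref{eq:gauge}.

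Let $M$ be a median of $Q$, and consider the subsets $A=\{Q\le M\}$ and $A'=\{Q\ge M+t\}$ of $\Ob$. By \eqref{eq:markov}, their $\norm\cdot_*$-distance is at least $t/(4q^2)$. The Brunn--Minkowski inequality and \eqref{eq:uc} yield
\[
\mu_0(A)\mu_0(A')\le\mu_0\bigl(\tfrac12(A+A')\bigr)^2\le e^{-cdt^q}.
\]
The same argument applies to $-Q$, so $\mu_0(|Q-M|\ge t)\le4e^{-cdt^q}$. Integrating the tail gives $\norm{Q-M}_{L^k(\mu_0)}\le Ck\,d^{-1/q}$. In particular $|M-\bar Q|\le Cd^{-1/q}$, and both remaining bounds follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:calc}]
Unmarked integrals are with respect to $\mu_0$. Let $\bar x$ be the barycenter of $\Omega$, and let $s^2$ be the smallest eigenvalue of $\Sigma$. Then $s^2I\preceq\Sigma\preceq Ks^2I$ and $ds^2\le\operatorname{tr}\Sigma\le1$.

\noindent\textbf{The scale of the covariance.} By \eqref{eq:gauge}, $\int|\rho|\ge\int(1-\norm x_\Omega)=1/(d+1)$. So the probability density $\omega=|\rho|/\int|\rho|$ is at most $d+1$. For a unit vector $\xi$, integration by parts gives
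\[
\int|\rho|\,\partial_\xi^2\rho=\int(\partial_\xi\rho)^2,\qquad\int\xi\cdot(x-\bar x)\,\partial_\xi\rho=\int|\rho| .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cr}
\int\omega\,\partial_\xi^2\rho\ge\frac{\int|\rho|}{Ks^2}\ge\frac1{(d+1)Ks^2}\ge\frac1{2K}.
\end{equation}
There is a unit vector $\xi\in\Ob$. For this vector the left-hand side is at most $16q^4$ by \eqref{eq:markov}. Hence $s^2\ge c/d$.

\noindent\textbf{The Laplacian.} The operator $\Lambda=\operatorname{tr}(\Sigma\nabla^2)$ is the average of $\partial_{y-\bar x}^2$ over $y\sim\mu_0$. By \eqref{eq:markov}, its norm on $(\Pol_N,\norm\cdot_\infty)$ is at most $16N^4$. For $G\sim\mathcal N(0,\Sigma)$ it follows that
\[
\E\rho(G)^2=\sum_{j=0}^q\frac{\Lambda^j(\rho^2)(0)}{2^jj!}\le C .
\]
By \eqref{eq:gauge}, $\E\norm G_\Omega^2\le C$. Write $G=sZ+G'$, where $Z$ is a standard Gaussian and $G'$ is an independent centered Gaussian. Jensen's inequality gives $\E\norm Z_\Omega^2\le Cs^{-2}\le Cd$. Using \eqref{eq:markov} again, we obtain on $\Omega$
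\[
|\Delta Q|=|\E\,\partial_Z^2Q|\le16N^4\norm Q_\infty\,\E\norm Z_\Omega^2\le CdN^4\norm Q_\infty .
\]

\noindent\textbf{The gradient.} Let $\ell$ be the width of $\Omega$ in a unit direction $\xi$. Lemma~\ref{lem:conc}, applied to $\xi\cdot x/\ell$, gives $s^2\le C\kappa\ell^2$. The widths are the values of the support function of $\Ob-\Ob$, so this body contains the centered ball of radius $c(\kappa d)^{-1/2}$. By \eqref{eq:markov},
\[
|\nabla Q|\le C\sqrt{\kappa d}\,N^2\norm Q_\infty\quad\text{on }\Omega,
\]
which proves the bound on $\Gamma$. For large $d$ it also gives $|\nabla\rho|\le\sqrt d/2$ on $\Omega$. As $\rho(0)=-1$, the ball of radius $d^{-1/2}$ around $0$ lies in $\Omega$.

\noindent\textbf{The mean of $L\rho$.} Summing \eqref{eq:cr} over an orthonormal basis gives $\int\omega L\rho\ge1/(4K)$. Let $\alpha=\int L\rho$. Since $\norm{L\rho}_\infty\le C$, Lemma~\ref{lem:conc} yields
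\[
\int\omega\,|L\rho-\alpha|\le\frac1{16K}+C(d+1)e^{-cd}\le\frac1{8K}.
\]
Therefore $\alpha\ge1/(8K)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exit}]
The process $X_t$ has generator $L$. Put
\[
\phi(t)=\E\rho(X_t)=\sum_{j=0}^q\frac{t^j}{j!}L^j\rho(x_0).
\]
The coefficients of this polynomial are bounded by $C$, and $\phi(0)\le-1/K$ by \eqref{eq:gauge}. The function $s\mapsto\phi(s^2)=\E\rho(x_0+sB_1/\sqrt d)$ is even and convex, so $\phi$ is nondecreasing on $[0,\infty)$. Since $\rho(x)\ge|x|-2$ on $\R^d$ and $\E|X_{16}|\ge4\sqrt{2/\pi}$, we have $\phi(16)>0$. So $\phi$ has a zero $t_*\in[c,16]$. Convexity in $s$ gives $2t_*\phi'(t_*)\ge1/K$. We set $\alpha=\phi'(t_*)\in[1/(32K),C]$.

Let $\delta=h^2/C_2$, with a constant $C_2\ge1$ to be fixed, and let $\zeta$ be the exit time from $2\Omega$. For $Q=|x-x_0|^2$ and for $Q=L^j\rho$ with $0\le j\le q$, consider the martingale
\[
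M_t^Q=Q(X_t)-Q(x_0)-\int_0^tLQ(X_s)\dd s .
\]
Up to time $\zeta$, its quadratic variation grows at rate $\Gamma(Q,Q)(X_t)\le C\kappa$, by Lemma~\ref{lem:calc} and \eqref{eq:growth}. By the exponential martingale inequality, all these martingales stay in $[-\delta,\delta]$ up to time $17\wedge\zeta$, except on an event of probability at most
\[
C\exp(-c\delta^2/\kappa)\le C\exp(-cd^{1/q}).
\]
We work outside this event. We have
\[
L^j\rho(X_t)-\phi^{(j)}(t)=M_t^{L^j\rho}+\int_0^t\bigl(L^{j+1}\rho(X_s)-\phi^{(j+1)}(s)\bigr)\dd s .
\]
Downward induction on $j$ and the identity $L|x-x_0|^2=1$ give, for $t\le17\wedge\zeta$,
\begin{equation}\label{eq:track}
|\rho(X_t)-\phi(t)|+|L\rho(X_t)-\phi'(t)|\le C_0\delta,\qquad\bigl||X_t-x_0|^2-t\bigr|\le\delta .
\end{equation}
The constant $C_0$ does not depend on $C_2$.

Put $C_1=64KC_0$ and $t_1=t_*+(C_1+4)\delta$. For large $d$ we have $0<t_*-C_1\delta<t_1\le17$, and Taylor's formula gives
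\[
\phi(t_*-C_1\delta)<-C_0\delta,\qquad\phi(t_*+C_1\delta)>C_0\delta .
\]
Up to time $t_1\wedge\zeta$ we have $\rho(X_t)\le C\delta<1$, whereas $\rho\ge1$ on $\partial(2\Omega)$. Hence $\zeta>t_1$, and \eqref{eq:track} shows that $|\tau-t_*|\le C_1\delta$.

Let $D$ have squared radius $t_*+(C_1+2)\delta$. The second estimate in \eqref{eq:track} gives $\tau\le\tau'\le t_1$. For $t\in[\tau,\tau']$, the first estimate gives $|\rho(X_t)|+|L\rho(X_t)-\alpha|\le C_3\delta$, with $C_3$ independent of $C_2$. Choosing $C_2\ge C_3$ places $X_t$ in $S_\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ntk}]
\textbf{Powers of one variable.} We show that for $j\ge0$ and $0<\delta\le1/2$ there is $\psi_j$ with
\begin{equation}\label{eq:1d}
\sup|\psi_j|\le(2^j/\delta)^C,\qquad\bigl\lVert t^j-\E_b[\psi_j(b)\sigma'(t+b)]\bigr\rVert_{C^2[-a,a]}\le\delta .
\end{equation}
Let $a_0=\tanh a$, and substitute $\tanh b=a_0y$ with $y\in[-1,1]$. Define $z=z(t)\in(-1,1)$ by $2z/(1+z^2)=-a_0\tanh t$. The addition formula for $\tanh$ gives
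\[
\sigma'(t+b)\dd b=\frac{H(t)\dd y}{(1-2zy+z^2)^2}=H(t)\sum_{l\ge0}C_l^{(2)}(y)z^l\dd y,\qquad H(t)=a_0\sigma'(t)(1+z^2)^2>0 .
\]
The Gegenbauer polynomials $C_l^{(2)}$ are orthogonal for the weight $(1-y^2)^{3/2}$. Their squared norms are $\pi(l+1)(l+3)/8$, and $|C_l^{(2)}|\le\binom{l+3}3$ on $[-1,1]$. The density of $b$ is bounded below on $[-a,a]$. Hence $H(t)z(t)^l=\E_b[\psi(b)\sigma'(t+b)]$ for a function $\psi$ with $\sup|\psi|\le C(l+1)$.

The map $t\mapsto z(t)$ is an analytic diffeomorphism of $[-a,a]$ onto an interval $I$. As a function of $z$, the quotient $t^j/H(t)$ is holomorphic and bounded by $C^{j+1}$ on a fixed Bernstein ellipse around $I$. Its Chebyshev expansion of degree $M$ has error at most $C^{j+1}e^{-cM}$ in $C^2(I)$. The absolute values of its monomial coefficients sum to at most $C^{j+M+1}$. Choosing $M=\lceil C(j+\log(1/\delta))\rceil$ proves \eqref{eq:1d}.

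\noindent\textbf{From powers to polynomials.} Let $\pi_l$ be the monic orthogonal polynomials for the law of one coordinate of $w$. Their zeros lie in $[-a,a]$, so $|\pi_l|\le(2a)^l$ there. Comparison with the monic Legendre polynomials gives $\E\pi_l^2\ge c^l$. For a multi-index $\beta$ put $\pi_\beta(w)=\prod_k\pi_{\beta_k}(w_k)$. We have $\E[\pi_\beta(w)w^{\beta'}]=0$ unless $\beta'\ge\beta$ componentwise. For $|\beta|=j$ it follows that
\[
\E[\pi_\beta(w)(w\cdot x)^j]=\frac{j!}{\beta!}\,x^\beta\,\E\pi_\beta^2 .
\]
Therefore
\[
U(x)=\sum_{j=0}^N\E\bigl[A_j(w)(w\cdot x/\sqrt d)^j\bigr],\qquad A_j(w)=\frac{d^{j/2}}{j!}\sum_{|\beta|=j}\partial^\beta U(0)\frac{\pi_\beta(w)}{\E\pi_\beta^2}.
\]
By \eqref{eq:markov} and the inner ball from Lemma~\ref{lem:calc}, $|\partial^\beta U(0)|\le(4\sqrt d\,N^2)^N\norm U_\infty$. The sum defining $A_j$ has at most $d^j$ terms, and $N\le d$. Hence $\sup|A_j|\le d^{CN}$.

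Set $v(w,b)=\sum_{j\le N}A_j(w)\psi_j(b)$. For $x\in\Ob$ we have $|w\cdot x|/\sqrt d\le a$ and $|w|^2/d\le a^2$. So \eqref{eq:1d} gives
\[
\norm{u_v-U}_\infty+\norm{\Delta u_v-\Delta U}_\infty\le d^{CN}\delta .
\]
Taking $\delta=d^{-(C+1)N}$, with the constant from this last bound, completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{APVZ} A. Andoni, R. Panigrahy, G. Valiant and L. Zhang, \emph{Learning polynomials with neural networks}, ICML, 2014.

\bibitem{ABV} J. Arias-de-Reyna, K. Ball and R. Villa, \emph{Concentration of the distance in finite dimensional normed spaces}, Mathematika 45 (1998).

\bibitem{AGV} S. Axler, P. Gorkin and K. Voss, \emph{The Dirichlet problem on quadratic surfaces}, Math. Comp. 73 (2004).

\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR Izv. 7 (1973).

\bibitem{CH} Z. Chen and L. Huang, \emph{Barron space representations for elliptic PDEs with homogeneous boundary conditions}, arXiv:2508.07559.

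\bibitem{CHYZ} Z. Chen, L. Huang, M. Yang and S. Zhou, \emph{Regularity of second-order elliptic PDEs in spectral Barron spaces}, arXiv:2602.19381.

\bibitem{CLL} Z. Chen, J. Lu and Y. Lu, \emph{On the representation of solutions to elliptic PDEs in Barron spaces}, NeurIPS, 2021.

\bibitem{EW} W. E and S. Wojtowytsch, \emph{Some observations on high-dimensional partial differential equations with Barron data}, arXiv:2012.01484.

\bibitem{EH} R. Emparan and C. P. Herzog, \emph{Large $D$ limit of Einstein's equations}, Rev. Mod. Phys. 92 (2020).

\bibitem{Gao} Y. Gao, \emph{On the global convergence of stochastic Adam for physics-informed neural networks}, arXiv:2611.11905.

\bibitem{GGN} Y. Gao, Y. Gu and M. Ng, \emph{Gradient descent finds the global optima of two-layer physics-informed neural networks}, ICML, 2023.

\bibitem{GMMM} B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari, \emph{Linearized two-layers neural networks in high dimension}, Ann. Statist. 49 (2021).

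\bibitem{Gri} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.

\bibitem{GH} P. Grohs and L. Herrmann, \emph{Deep neural network approximation for high-dimensional elliptic PDEs with boundary conditions}, IMA J. Numer. Anal. 42 (2022).

\bibitem{GM} M. Gromov and V. D. Milman, \emph{Generalization of the spherical isoperimetric inequality to uniformly convex Banach spaces}, Compositio Math. 62 (1987).

\bibitem{JT} Z. Ji and M. Telgarsky, \emph{Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks}, ICLR, 2020.

\bibitem{JW} B. Jin and L. Wu, \emph{Convergence of stochastic gradient methods for wide two-layer physics-informed neural networks for the Poisson equation}, arXiv:2508.21571.

\bibitem{KS} D. Khavinson and H. S. Shapiro, \emph{Dirichlet's problem when the data is an entire function}, Bull. London Math. Soc. 24 (1992).

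\bibitem{Levy} P. L\'evy, \emph{Probl\`emes concrets d'analyse fonctionnelle}, Gauthier-Villars, 1951.

\bibitem{LLW} Y. Lu, J. Lu and M. Wang, \emph{A priori generalization analysis of the deep Ritz method for solving high dimensional elliptic partial differential equations}, COLT, 2021.

\bibitem{MT} G. Mastroianni and V. Totik, \emph{Weighted polynomial inequalities with doubling and $A_\infty$ weights}, Constr. Approx. 16 (2000).

\bibitem{MZ} J. M\"uller and M. Zeinhofer, \emph{Notes on exact boundary values in residual minimisation}, Mathematical and Scientific Machine Learning, 2022.

\bibitem{NM} J. Nie{\ss}en and J. M\"uller, \emph{Non-asymptotic analysis of projected gradient descent for physics-informed neural networks}, arXiv preprint, May 2025.

\bibitem{RPK} M. Raissi, P. Perdikaris and G. E. Karniadakis, \emph{Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations}, J. Comput. Phys. 378 (2019).

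\bibitem{Ren} H. Render, \emph{Real Bargmann spaces, Fischer decompositions, and sets of uniqueness for polyharmonic functions}, Duke Math. J. 142 (2008).

\bibitem{SS} J. Sirignano and K. Spiliopoulos, \emph{DGM: a deep learning algorithm for solving partial differential equations}, J. Comput. Phys. 375 (2018).

\bibitem{Wil} D. R. Wilhelmsen, \emph{A Markov inequality in several dimensions}, J. Approx. Theory 11 (1974).

\bibitem{YS} G. Yehudai and O. Shamir, \emph{On the power and limitations of random features for understanding neural networks}, NeurIPS, 2019.

\end{thebibliography}

\end{document}
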